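# A Short Proof of Consistent Group Detection in Mixed Membership Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2026) introduced the mixed membership stochastic block vector autoregression, MMSB-VAR(p), and bounded the share of series that spectral clustering misclusters. We give a short, self-contained proof of this bound, with $N^2/T$ in place of its term $N^3/T$. The proof rests on one count of walks, one variance calculation and one exchange step for $k$-means. It uses no matrix concentration inequality and no Bernstein inequality for dependent data. The exchange step covers overlapping groups, where the original argument has a gap. We also show that the companion bound for the second step of Xu's algorithm fails as stated, and we prove a version under a margin condition.

**Keywords:** Vector autoregression, Community detection, Spectral clustering, Mixed membership model

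**JEL Codes:** C32, C38, C55

## 1 Introduction

The coefficients of a large vector autoregression can be read as a network, and groups of series as communities in that network. Guðmundsson and Brownlees (2021) showed that spectral clustering of the estimated coefficients recovers disjoint groups. Xu (2026) lets a series belong to several groups. The main result of that paper, Theorem 1, states that the set $\mathcal M$ of misclustered series satisfies

$$\frac{|\mathcal M|}{N}=O_p\left(\frac{\alpha_0\log N}{\underline\alpha NB_N}+\frac{N^3}{T}\right).\tag{1}$$

Here $B_N$ is the smallest link probability, and $\alpha_0$ and $\underline\alpha$ are the sum and the minimum of the Dirichlet parameters.

Xu's proof follows Guðmundsson and Brownlees. It imports a concentration theorem for normalized random graphs, a covariance bound built on the Bernstein inequality of Merlevède, Peligrad and Rio (2011), the Davis–Kahan theorem, and the $k$-means argument of Rohe, Chatterjee and Yu (2011). The last of these requires the population eigenvector matrix to have only $k$ distinct rows. Series with multiple memberships add further rows.

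We replace each ingredient by a direct calculation. A single count controls both the spectrum and the degrees of the graph. Entrywise variances control the least squares error. The eigenvector equation controls the embedding. Finally, moving one block of series between clusters shows that $k$-means is stable however large the overlap. Beyond elementary facts, we quote only Weyl's inequality and Davydov's covariance inequality.

This note touches three strands of the literature. The first is group detection in network autoregressions. Besides the two papers above, it includes Kim and Baek (2026) and Martin et al. (2026), who treat disjoint groups. The concentration methods used in this strand give sharper sampling errors than ours, but (1) does not need them.

The second is spectral analysis, from which we borrow several standard devices. Our count is a crude form of the trace method of Füredi and Komlós (1981). Random degrees are removed as in Oliveira (2009) and Chung and Radcliffe (2011). Our eigenvector identity is the one behind Davis and Kahan (1970), and rows are normalized as in Lei and Rinaldo (2015). Our bound on the regressor covariance is a time-domain form of one in Basu and Michailidis (2015).

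The third is the geometry of $k$-means. Our exchange step is the move of Hartigan (1975), applied to a block of points. Telgarsky and Vattani (2010) observed that this move keeps points away from cell boundaries. The closest result we know to our Lemma 4 is the non-splitting property of Jin et al. (2023), which concerns clustering a network into too few communities.

Sections 2 and 3 set out the model, and Section 4 the algorithm. Section 5 states the results and Section 6 concludes. Appendix A contains the whole proof of (1). Appendix B proves the complementary results.

### 1.1 Notation

The panel has $N$ series and $T=T(N)$ observations, and $N\to\infty$. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbf 1$ for the vector of ones. Positive constants $c$ and $C$ do not depend on $N$ or $T$ and may change from line to line. "With high probability" means with probability tending to one.

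## 2 The Mixed Membership Model

Fix the number of groups $k$ and the lag order $p$. Let $B$ be a $k\times k$ matrix of link probabilities, which may depend on $N$. Series $i$ has a membership vector $\theta_i\in[0,1]^k$ whose entries sum to at least one. It belongs to group $a$ if $\theta_{ia}>0$. Let $\Theta$ be the matrix with rows $\theta_i'$.

**Definition 1.** *Given $\Theta$, the edges are independent, with*

$$A_{l,ij}\sim Bernoulli(\theta_i'B\theta_j),\qquad 1\le l\le p,\quad 1\le i,j\le N,$$

*where $B$ is such that these are probabilities. Memberships arise in one of two ways.*

*(a) Sampled. Independently for each $i$, draw $\pi_i\sim Dirichlet(\vec\alpha)$ and then $Z_i^*\sim Multinomial(M,\pi_i)$, with $\vec\alpha$ and $M$ fixed. The vector $\theta_i$ is the indicator of the nonzero entries of $Z_i^*$.*

*(b) Given. The $\theta_i=\pi_i$ come from a fixed finite list of probability vectors spanning $\mathbb R^k$. Each is used by a share of the series bounded away from zero.*

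Case (a) is Xu's Definition 1. Case (b) is the setting of all of Xu's simulations. There the $\pi_i$ are given and labels are redrawn for each pair, as in Airoldi et al. (2008), which yields edge probabilities $\pi_i'B\pi_j$. Neither case limits the number $N_O$ of series with multiple memberships.

We use only two properties of $\Theta$. For some constants $\kappa,\delta>0$,

$$\lambda_{\min}(\Theta'\Theta)\ge\kappa N,\tag{2}$$

$$\text{every row of }\Theta\text{ occurs at least }\delta N\text{ times.}\tag{3}$$

Both are immediate in case (b). In case (a), $\theta_i$ takes finitely many values, including all the standard basis vectors, so both hold with high probability by the law of large numbers. From now on we condition on such a $\Theta$.

## 3 Methodology

**Definition 2.** *Let $W_l$ be obtained from $A_l$ by giving the edges independent $Uniform(\underline u,\overline u)$ weights, where $0\le\underline u<\overline u$ are fixed. Put $S_l=W_l+W_l'$ and $D_l=\operatorname{diag}(S_l\mathbf 1)$. Fix $\phi_l\ge0$ with $\phi=\sum_l\phi_l\in(0,1)$. The MMSB-VAR(p) is the stationary solution of*

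$$Y_t=\beta_0+\sum_{l=1}^p\Phi_lY_{t-l}+\epsilon_t,\qquad \Phi_l=\phi_lD_l^{-1/2}W_lD_l^{-1/2}.$$

An isolated vertex receives a zero row and column. Rescaling the weights does not change $\Phi_l$, so we take $\overline u=1$ and write $\mu$ for the mean weight.

## 4 Algorithm

### 4.1 Step 1

The first step is the VAR Blockbuster algorithm of Guðmundsson and Brownlees (2021).

1. Estimate the VAR by least squares with an intercept, and form $\hat\Phi^S=\sum_l(\hat\Phi_l+\hat\Phi_l')$.
2. Collect orthonormal eigenvectors for its $k$ largest eigenvalues in $\hat U$.
3. Scale the nonzero rows of $\hat U$ to unit length, obtaining $\hat X$ with rows $\hat x_i'$.
4. Find centers $m_1,\dots,m_k$ and an assignment $g$ minimizing $\sum_i|\hat x_i-m_{g(i)}|^2$.

### 4.2 Step 2

Let $Q=I-\mathbf 1\mathbf 1'/N$, so that $\hat\Phi^SQ$ has de-meaned rows. The score of series $i$ against a set $\mathcal G$ is $(\hat\Phi^SQ\mathbf 1_{\mathcal G})_i$, where $\mathbf 1_{\mathcal G}$ is the indicator vector of $\mathcal G$. We read one round of Xu's second step as adding to each cluster, simultaneously, all series with a positive score against it. A fixed number of rounds is run.

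## 5 Theoretical Analysis

### 5.1 Population Analysis

Let $\rho=\max_{a,b}B_{ab}$.

**Assumption 1.** *The matrix $B+B'$ is positive definite, uniformly in $N$: $\lambda_{\min}(B+B')\ge c\rho$.*

When $B$ is a scalar multiple of a fixed matrix, this is exactly Xu's Assumption 1. Uniformity is implicit in (1), which contains no eigenvalue gap. Without it, $B$ could have diagonal entries $\frac12+N^{-2}$ and off-diagonal entries $\frac12$, and the groups would be undetectable.

The population matrices are

$$\bar S=\mathbb E[S_l\mid\Theta]=\mu\Theta(B+B')\Theta',\qquad \bar D=\operatorname{diag}(\bar S\mathbf 1),\qquad \bar L=\bar D^{-1/2}\bar S\bar D^{-1/2},\qquad \bar\Phi^S=\phi\bar L.$$

Let $U$, with rows $u_i'$, collect $k$ leading orthonormal eigenvectors of $\bar\Phi^S$.

**Lemma 1.** *Under Assumption 1:*

1. *$cN\rho\le\bar D_{ii}\le CN\rho$ and $0\le\bar L_{ij}\le C/N$.*
2. *$\bar\Phi^S$ is positive semidefinite of rank $k$, and its $k$th eigenvalue $\lambda$ is at least $c$.*
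3. *$|u_i|\ge c/\sqrt N$, and $u_i=u_j$ whenever $\theta_i=\theta_j$.*

### 5.2 Consistency of Step 1

**Assumption 2.** *$B_N=\min_{a,b}B_{ab}\ge c\log N/N$.*

**Assumption 3.** *The following hold conditionally on the weighted graphs, with constants that do not depend on them. Here $\Sigma_Y=\operatorname{Var}(Y_t)$.*

1. *$\{\epsilon_t\}$ is centered, covariance-stationary and serially uncorrelated.*
2. *The eigenvalues of $\operatorname{Var}(\epsilon_t)$ lie in $[c,C]$.*
3. *$\{Y_t\}$ has strong mixing coefficients $\alpha_{\rm mix}(h)\le\exp(-ch^{\gamma_1})$, with $\gamma_1>0$.*
4. *For unit $x$ and $s>0$, $\mathbb P(|x'\Sigma_Y^{-1/2}(Y_t-\mathbb EY_t)|>s)\le\exp(1-(s/C)^{\gamma_2})$, with $\gamma_2>0$.*

These are Xu's Assumptions 2 and 3.1–3.4, written for the de-meaned series. The growth condition on $T$ in Xu's Assumption 3.5 is not needed. Put

$$\Delta=\hat\Phi^S-\bar\Phi^S,\qquad r_N=\frac{\log N}{N\rho}+\frac{N^2}{T}.$$

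**Lemma 2.** *Under Assumptions 1–3, if $r_N\to0$, then $\|\Delta\|^2=O_p(r_N)$.*

Let $\mathcal O$ be the orthogonal factor in a polar decomposition of $U'\hat U$. Let $X$, with rows $x_i'$, be $U\mathcal O$ with its rows scaled to unit length.

**Lemma 3.** *Under Assumption 1, $\|\hat X-X\|_F\le C\sqrt N\|\Delta\|$.*

We use Xu's definition of misclustering. Let $\hat{\mathcal C}_i=m_{g(i)}$, and let $\mathcal C_i$ be the center nearest to the population row $x_i$, with ties going to the lowest index. Stack these as the rows of $\hat{\mathcal C}$ and $\mathcal C$, and set

$$\mathcal M=\{i:|\hat{\mathcal C}_i-\mathcal C_i|\ge1/\sqrt2\}.$$

Xu's proof applies the bound on $\hat X-X$ to $\hat X-\mathcal C$. With overlapping groups, $X$ has more than $k$ distinct rows and need not be close to $\mathcal C$. The next lemma avoids that comparison. It is deterministic and assumes no separation between the rows.

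**Lemma 4.** *If every row of $X$ occurs at least $\delta N$ times, then*

$$\|\hat{\mathcal C}-\mathcal C\|_F\le24k^{3/2}\delta^{-1}\|\hat X-X\|_F.$$

Chaining the lemmas gives the main theorem.

**Theorem 1.** *For an MMSB-VAR(p) satisfying Assumptions 1–3,*

$$\frac{|\mathcal M|}{N}=O_p\left(\frac{\log N}{N\rho}+\frac{N^2}{T}\right).$$

*In particular, (1) holds.*

Xu's discussion interprets the theorem in two further ways: as a comparison with $k$-means run on the population rows, and as saying that a series is placed in one of its own groups. The following corollaries cover these. Let $\bar{\mathcal C}_i$ be the mean of those $x_j$ for which $\mathcal C_j=\mathcal C_i$.

**Corollary 1.** *Under Assumptions 1–3 with $r_N\to0$, Theorem 1 also holds with $\bar{\mathcal C}_i$ in place of $\mathcal C_i$. Moreover, $\bar{\mathcal C}$ solves the $k$-means problem for $X$ up to $o_p(1)$ per series. If $B/\rho$ and the shares of the membership vectors do not vary with $N$, it solves that problem exactly with high probability.*

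**Corollary 2.** *Under Assumptions 1–3, there is $\eta>0$, not depending on $\delta$, with the following property. If $N_O\le\eta N$, the clusters can be labeled so that $\#\{i:\theta_{i,g(i)}=0\}=O_p(Nr_N)$.*

Xu's introduction likewise requires $N_O/N$ to be limited. Mixed series pull the centers away from the pure groups, as noted by Zhang, Levina and Zhu (2020).

One could also combine the two cases of Definition 1, drawing $\pi_i$ from the Dirichlet law and redrawing labels for each pair. Then (3) fails, and so does the theorem.

**Proposition 1.** *There is a model with independent $\theta_i\sim Dirichlet(1,1)$ that satisfies Assumptions 1–3, in which (1) would give $|\mathcal M|=O_p(\log N)$, but $|\mathcal M|\ge N^{1/4}/20$ with high probability.*

### 5.3 Consistency of Step 2

We do not reprove Xu's Theorem 2. Read as a bound on the number of wrongly classified series, it is false, because scores can have the wrong sign even in the population. Appendix B gives an example. Consistency does hold when the population signs are right. Let $\mathcal P_a$ be the set of series that belong only to group $a$, and put $h_{ia}=(\bar\Phi^SQ\mathbf 1_{\mathcal P_a})_i$.

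**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that, for a constant $\gamma>0$, $h_{ia}\ge\gamma$ when $\theta_{ia}>0$ and $h_{ia}\le-\gamma$ otherwise. There is $\eta>0$, not depending on $\delta$, such that if $N_O\le\eta N$, the two-step algorithm reports the exact set of groups, up to labeling, for all but $O_p(Nr_N)$ series.*

## 6 Conclusion

The misclustering bound for the MMSB-VAR(p) follows from moment calculations and the optimality of $k$-means. Overlap causes no difficulty as long as each membership vector is shared by a positive fraction of the panel, since an optimal partition cannot pass close to such a block. Recovering every membership of every series requires a further condition on the population scores.

## Appendix A. Proof of Results

We quote two inequalities.

- **Weyl.** The ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference.
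- **Davydov (1968).** If $\xi$ and $\zeta$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $a$, then $|\operatorname{Cov}(\xi,\zeta)|\le12\sqrt a\,\|\xi\|_{L^4}\|\zeta\|_{L^4}$.

**Proof of Lemma 1.** Put $H=B+B'$. Its entries lie in $[0,2\rho]$, and its diagonal entries are at least $c\rho$. By (2), each column of $\Theta$ sums to at least $\kappa N$. Hence $\bar S_{ij}\le C\rho$ and $\bar D_{ii}=\mu\theta_i'H\Theta'\mathbf 1\ge cN\rho$, which gives part 1.

Put $G=\bar D^{-1/2}\Theta$. Then $\bar L=\mu GHG'\succeq c\rho\,GG'$ and $G'G\succeq(c/\rho)I$, which gives part 2.

The matrices $U$ and $G$ have the same column space, and row $i$ of $G$ is determined by $\theta_i$. So $\theta_i=\theta_j$ implies $u_i=u_j$. Finally, $|\theta_i|^2\ge1/k$ gives $c/N\le\bar L_{ii}\le\|\bar L\||u_i|^2\le C|u_i|^2$. $\square$

**Proof of Lemma 2.** *The graph.* Fix a lag and drop its index from $W$, $S$ and $D$. The $i$th row sum and the $i$th column sum of $W$ are at most $D_{ii}$. By Cauchy–Schwarz, summing over edges,

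$$\Big|\sum_{i,j}\frac{W_{ij}x_iy_j}{\sqrt{D_{ii}D_{jj}}}\Big|^2\le\sum_{i,j}\frac{W_{ij}x_i^2}{D_{ii}}\sum_{i,j}\frac{W_{ij}y_j^2}{D_{jj}}\le|x|^2|y|^2\qquad(x,y\in\mathbb R^N).$$

Thus $\|\Phi_l\|\le\phi_l$, and $L=D^{-1/2}SD^{-1/2}$ has norm at most 2.

Put $\Xi=(S-\bar S)/2$, $d=k^2N\rho$ and $q=\lceil\log N\rceil$. Since $r_N\to0$, we have $q\le d$ for large $N$. The entries of $\Xi$, indexed by unordered pairs, are independent, centered, bounded by 1, and of variance at most $d/N$.

Expand either $\operatorname{tr}\Xi^{2q}$ or $\sum_i(\Xi\mathbf 1)_i^{2q}$. Each term is specified by a starting vertex and a sequence of $2q$ pairs. One endpoint of each pair is already determined: it is the current vertex of the walk in the first sum, and the starting vertex in the second.

A term has mean zero unless every pair in it occurs at least twice. In that case it has $s\le q$ distinct pairs, and its mean is at most $(d/N)^s$ in absolute value. To count such terms, choose the start, the $s$ positions of first occurrences, the free endpoint at each of these, and an earlier pair at every other position. Both sums therefore have expectation at most

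$$N\sum_{s\le q}\binom{2q}{s}N^sq^{2q-s}\Big(\frac dN\Big)^s\le N(4dq)^q.$$

Since $N^{1/(2q)}\le\sqrt e$, Markov's inequality shows that $\|\Xi\|$ and $\max_i|(\Xi\mathbf 1)_i|$ are $O_p(\sqrt{dq})$.

Let $K=\bar D^{-1/2}D^{1/2}$. By Lemma 1, $\|K-I\|\le\|K^2-I\|=O_p(\sqrt{q/d})$. Also $KLK-\bar L=2\bar D^{-1/2}\Xi\bar D^{-1/2}$. Hence

$$\|L-\bar L\|\le2\|K-I\|(1+\|K\|)+C\|\Xi\|/d=O_p(\sqrt{q/d}).\tag{4}$$

*The regression.* Condition on the graphs. An intercept is fitted, so we may assume $\mathbb EY_t=0$. The Neumann series $(I-\sum_l\Phi_lz^l)^{-1}=\sum_j\Psi_jz^j$ satisfies $\sum_j\|\Psi_j\|\le1/(1-\phi)$, and $Y_t=\sum_j\Psi_j\epsilon_{t-j}$. So $\|\Sigma_Y\|\le C$. By Assumption 3.4, $\|x'Y_t\|_{L^8}\le C$ for every unit $x$. By the VAR equation, the same holds for $x'\epsilon_t$.

Let $V_t=(1,Y_{t-1}',\dots,Y_{t-p}')'$ and $\Gamma=\mathbb EV_tV_t'$. Given vectors $a_1,\dots,a_p$, write $\sum_la_l'Y_{t-l}=\sum_{j\ge1}b_j'\epsilon_{t-j}$. Then $a_j=b_j-\sum_l\Phi_l'b_{j-l}$, with $b_j=0$ for $j\le0$. Therefore

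$$\sum_j|a_j|^2\le4\sum_j|b_j|^2\le C\operatorname{Var}\Big(\sum_la_l'Y_{t-l}\Big),$$

and so $\Gamma\succeq cI$.

Let $\hat\Gamma$ and $F$ be the sample averages of $V_tV_t'$ and $\epsilon_tV_t'$. Each entry of $V_tV_t'-\Gamma$ or $\epsilon_tV_t'$ is a centered function of $Y_{t-p},\dots,Y_t$ with bounded fourth moment. By Davydov's inequality, its covariances at lag $h>p$ are at most $C\alpha_{\rm mix}(h-p)^{1/2}$ in absolute value. These bounds are summable, so its sample average has variance $O(1/T)$. Adding over the $O(N^2)$ entries gives

$$\mathbb E\|\hat\Gamma-\Gamma\|_F^2+\mathbb E\|F\|_F^2\le CN^2/T\to0.$$

Thus $\|\hat\Gamma^{-1}\|\le C$ with high probability, and the least squares error $F\hat\Gamma^{-1}$ has norm $O_p(N/\sqrt T)$. The constants do not depend on the graphs, so this also holds unconditionally. The lemma follows from (4) and

$$\|\Delta\|\le2\sum_l\|\hat\Phi_l-\Phi_l\|+\sum_l\phi_l\|L_l-\bar L\|.\qquad\square$$

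**Proof of Lemma 3.** Since $\|\hat X-X\|_F\le2\sqrt N$, we may assume $\|\Delta\|<\lambda/2$. Write $\hat\Phi^S\hat U=\hat U\hat\Lambda$. By Weyl's inequality, the diagonal entries of $\hat\Lambda$ exceed $\lambda/2$. Put $R=(I-UU')\hat U$. Since $(I-UU')\bar\Phi^S=0$,

$$R=(I-UU')\Delta\hat U\hat\Lambda^{-1},\qquad\text{so}\qquad\|R\|\le2\|\Delta\|/\lambda<1.$$

In the polar decomposition $U'\hat U=\mathcal OP$ we have $P^2=I-R'R$, so $\|P-I\|\le\|R\|^2\le\|R\|$. Hence

$$\|\hat U-U\mathcal O\|_F=\|R+U\mathcal O(P-I)\|_F\le2\sqrt k\,\|R\|.$$

Now apply $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$ to each row, reading $a/|a|$ as zero if $a=0$, and use $|u_i|\ge c/\sqrt N$. $\square$

**Proof of Lemma 4.** Fix a row value $x$ and let $\mathcal I=\{i:x_i=x\}$. Some cluster contains a subset $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\ge|\mathcal I|/k$. Let $m$ be the center of that cluster, let $z$ be the mean of the $\hat x_i$ over $\mathcal J$, and put $w=|\mathcal J|/N\ge\delta/k$.

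Take any other cluster, with center $\tilde m$ and $n\le(1-w)N$ members. By optimality, $\tilde m$ is their mean if $n>0$. Move $\mathcal J$ into this cluster and shift its center by $w(z-\tilde m)$. The cost cannot fall, so

$$
\begin{aligned}
0&\le nw^2|z-\tilde m|^2+|\mathcal J|\big((1-w)^2|z-\tilde m|^2-|z-m|^2\big)\\
&\le|\mathcal J|\big((1-w)|z-\tilde m|^2-|z-m|^2\big).
\end{aligned}
$$

Thus $|z-m|\le(1-w/2)|z-\tilde m|$. If $\tilde m$ is a nearest center to a point $y$, the triangle inequality now gives

$$2|y-z|\ge|z-\tilde m|-|z-m|\ge\frac w2|z-\tilde m|\ge\frac w4|m-\tilde m|.$$

So for every $y$, each center nearest to $y$ lies within $(8k/\delta)|y-z|$ of $m$. Taking $y=\hat x_i$ and $y=x$, we obtain

$$|\hat{\mathcal C}_i-\mathcal C_i|\le\frac{8k}{\delta}\big(|\hat x_i-x|+2|z-x|\big),\qquad i\in\mathcal I.$$

By Jensen's inequality, $|\mathcal I||z-x|^2\le k\sum_{i\in\mathcal I}|\hat x_i-x|^2$. Minkowski's inequality then yields

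$$\sum_{i\in\mathcal I}|\hat{\mathcal C}_i-\mathcal C_i|^2\le\Big(\frac{8k}{\delta}\Big)^2(1+2\sqrt k)^2\sum_{i\in\mathcal I}|\hat x_i-x|^2.$$

Sum over the row values. $\square$

**Proof of Theorem 1.** Since $|\mathcal M|/N\le1$, tightness of $|\mathcal M|/(Nr_N)$ can fail only along a subsequence on which $r_N\to0$. We may therefore assume $r_N\to0$. By (3) and Lemma 1, every row of $X$ occurs at least $\delta N$ times. Lemmas 4, 3 and 2 give, in turn,

$$|\mathcal M|\le2\|\hat{\mathcal C}-\mathcal C\|_F^2\le C\|\hat X-X\|_F^2\le CN\|\Delta\|^2=O_p(Nr_N).$$

Bound (1) follows because $\rho\ge B_N$ and $\alpha_0\ge\underline\alpha$. $\square$

## Appendix B. Supplementary Material

Nothing below is needed for Theorem 1. Note that Lemmas 1–3 use (2) but not (3).

### Appendix B.1 Supplementary Proofs

As before, we may assume $r_N\to0$.

**Proof of Corollary 1.** Let $v^2\le N$ be the optimal $k$-means cost for $X$, and let $\tau=\|\hat X-X\|_F=o_p(\sqrt N)$. The optimal cost for $\hat X$ is at most $(v+\tau)^2$, so

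$$\|\mathcal C-X\|_F\le\|\hat{\mathcal C}-X\|_F\le\|\hat{\mathcal C}-\hat X\|_F+\tau\le v+2\tau.\tag{5}$$

By Pythagoras, $\|\bar{\mathcal C}-X\|_F^2+\|\mathcal C-\bar{\mathcal C}\|_F^2\le v^2+o_p(N)$. The first term is at least $v^2$. Hence $\bar{\mathcal C}$ is optimal up to $o_p(N)$, and $\|\mathcal C-\bar{\mathcal C}\|_F^2=o_p(N)$.

Each row of $\mathcal C-\bar{\mathcal C}$ occurs at least $\delta N$ times, so these rows are uniformly $o_p(1)$. With high probability, then, $|\hat{\mathcal C}_i-\bar{\mathcal C}_i|\ge1/\sqrt2$ forces $|\hat{\mathcal C}_i-\mathcal C_i|\ge1/2$. This happens for at most $4\|\hat{\mathcal C}-\mathcal C\|_F^2=O_p(Nr_N)$ series.

For the last claim, $UU'=G(G'G)^{-1}G'$ shows that the inner products of the distinct rows of $X$ do not vary with $N$. These rows have finitely many partitions, each with a fixed cost per series, and one of them is optimal. A partition within $o(1)$ of the optimum is therefore eventually optimal. $\square$

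**Proof of Corollary 2.** Scale the columns of $G$ to unit length, obtaining $\tilde G$. Its entries are at most $C/\sqrt N$. Only mixed series contribute off the diagonal of $\tilde G'\tilde G$, so $\|\tilde G'\tilde G-I\|\le C\eta$. After an orthogonal change of coordinates, $U\mathcal O=\tilde G(\tilde G'\tilde G)^{-1/2}$. Hence $|x_i-y_i|\le C\eta$, where $y_i$ is the normalized $i$th row of $\tilde G$.

The vector $y_i$ is nonnegative and has the same support as $\theta_i$. It equals the basis vector $e_a$ for $i\in\mathcal P_a$, and $|\mathcal P_a|\ge(\kappa-\eta)N$ by (2).

Using $e_1,\dots,e_k$ as centers for the $\hat x_i$ costs at most $C\eta+o_p(1)$ per series. The optimal centers therefore satisfy a bound of this form for the $\hat x_i$, and hence for the $y_i$. So with high probability each $e_a$ is within $C\sqrt\eta$ of a center. For small $\eta$ these centers are distinct, and we label them $m_a$.

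Suppose $g(i)=b$ and $\theta_{ib}=0$. Choose $a$ with $y_{ia}\ge k^{-1/2}$. Since $|\hat x_i-m_b|\le|\hat x_i-m_a|$,

$$\sqrt2-\sqrt{2-2k^{-1/2}}\le|y_i-e_b|-|y_i-e_a|\le2|\hat x_i-x_i|+C\sqrt\eta.$$

For small $\eta$ this forces $|\hat x_i-x_i|\ge c$. By Lemmas 2 and 3, there are $O_p(Nr_N)$ such series. $\square$

**Proof of Theorem 2.** Let $\mathcal G$ be any set differing from $\mathcal P_a$ in at most $2\eta N$ elements. The entries of $\bar\Phi^SQ$ are $O(1/N)$, so $(\bar\Phi^SQ\mathbf 1_{\mathcal G})_i$ is within $\gamma/2$ of $h_{ia}$ for small $\eta$. Also $|\Delta Q\mathbf 1_{\mathcal G}|\le\sqrt N\|\Delta\|$. This proves the following.

$(*)$ *With at most $4N\|\Delta\|^2/\gamma^2$ exceptions, every series with $|h_{ia}|\ge\gamma$ has a score against $\mathcal G$ of the same sign as $h_{ia}$.*

By Corollary 2, up to $O_p(Nr_N)$ series, cluster $a$ from Step 1 contains $\mathcal P_a$ and is contained in group $a$. So $(*)$ applies with high probability, and after one round the cluster differs from group $a$ in $O_p(Nr_N)$ series. The same argument then applies to each remaining round. $\square$

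### Appendix B.2 Counterexamples

In both examples, $p=1$, $\phi=1/2$, $T=N^4$, and the innovations are i.i.d. standard Gaussian, independent of the graph. Then $I\preceq\Sigma_Y\preceq\frac43I$. The maximal correlation of jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). With the Markov property, this gives

$$\alpha_{\rm mix}(h)\le\tfrac14\|\Sigma_Y^{-1/2}\Phi_1^h\Sigma_Y^{1/2}\|\le2^{-h}.$$

So Assumption 3 holds, as does Xu's growth condition on $T$.

**Proof of Proposition 1.** Let $B$ have diagonal entries $3/4$ and off-diagonal entries $1/4$. Write $\theta_i=\frac12(1+s_i,1-s_i)'$, with $s_i$ uniform on $[-1,1]$. The edge probabilities are $\frac12+\frac14s_is_j$. Condition (2) holds with high probability, so $\|\hat X-X\|_F^2=o_p(N)$.

The column space of $U$ is spanned by $\bar D^{-1/2}\mathbf 1$ and $\bar D^{-1/2}s$, and $\bar D=\mu N(I+o_p(1))$. Thus the $x_i$ lie on the unit circle in the order of the $s_i$. In suitable coordinates they are uniformly within $o_p(1)$ of $(1,\sqrt3s_i)'/\sqrt{1+3s_i^2}$.

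Splitting by the sign of $s_i$ brings the cost per series $\frac13+o_p(1)$ below the total variance, for both $X$ and $\hat X$. The optimal split of $\hat X$ gains at most $|m_1-m_2|^2/4$, so $|m_1-m_2|>1$ with high probability. By (5), $\mathcal C$ gains at least $\frac13-o_p(1)$ for $X$. Reassigning a series costs at most 4, and a single center gains nothing. So with high probability each center equals $\mathcal C_i$ for at least $N/13$ series.

A line meets a circle at most twice, so $\mathcal C_i$ changes at most twice as $s_i$ increases. Put $n=\lfloor N^{1/4}\rfloor$. There is then a window of $2n$ consecutive ranks on whose lower and upper halves $\mathcal C_i$ takes its two different values. If $|\mathcal M|\le n/10$, Step 1 separates these halves with at most $n/10$ errors. We show that, with high probability, it does so for no window.

Condition on the order statistics of the $s_i$, whose gaps are at most $C\log N/N$ with high probability. Fix a window. Condition also on the set of indices occupying it and on all other $s_i$. The lower half is now a uniformly random $n$-subset of the window.

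Let $\mathbb P_0$ generate the graph as if all values in the window equaled the smallest one. Under $\mathbb P_0$, the output of Step 1 is independent of the lower half. The probability of separation is therefore at most

$$2\binom{2n}{n}^{-1}\sum_{j\le n/10}\binom{2n}{j}\le e^{-cn}.$$

The true law changes at most $4nN$ Bernoulli parameters, all in $[\frac14,\frac34]$, each by $O(n\log N/N)$. Its likelihood ratio thus has second moment at most $\exp(Cn^3\log^2N/N)\to1$ under $\mathbb P_0$. By Cauchy–Schwarz, the true probability of separation is at most $2e^{-cn/2}$. A union bound over at most $N$ windows finishes the proof. $\square$

**A counterexample to Xu's Theorem 2.** Take $k=3$ and the positive definite matrix

$$B=\frac1{20}\begin{pmatrix}10&9&1\\9&10&1\\1&1&10\end{pmatrix}.$$

Give a small fixed share $\eta$ of the series the vector $(\frac12,\frac12,0)'$, and divide the rest equally among the three pure groups. The diagonal of $B$ is constant and mixed series are spread evenly over their groups, so Xu's Assumption 4 holds. The bound claimed in Xu's Theorem 2 tends to zero.

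For $i\in\mathcal P_1$, however,

$$h_{i2}=\phi\Big[\frac9{20}-\frac13\Big(\frac{10}{20}+\frac9{20}+\frac1{\sqrt{240}}\Big)\Big]+O(\eta)>\frac{\phi}{10}$$

when $\eta$ is small. By Corollary 2 and $(*)$, the first round of Step 2 adds all but $o_p(N)$ members of $\mathcal P_1$ to cluster 2. Later rounds remove nothing, so a positive share of the panel is wrongly classified.
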